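\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\Dmin}{\Delta_{\min}}

\title{A Short Proof of the Regret Bounds for\\ Heavy-Tailed Batched Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Shu, Zhuo and Wang bounded the regret of batched successive elimination
for rewards with a finite moment of order $1+\eps$. We give a short,
self-contained proof of their main theorem, for the same algorithm and grids.
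Both of its bounds follow from one inequality for the gap of the arm played at
time $t$, and the instance-dependent bound improves by a factor $\log K$. The
original statement needs three qualifications, and we show by example that none
can be dropped. We also prove the finite-arm lower bounds, for static and
adaptive grids, by one elementary coupling. This improves their dependence on
the number of batches.
\end{abstract}

\section{Introduction}

In a batched multi-armed bandit, a learner makes $T$ pulls among $K\ge2$ arms
but sees the rewards at only $M$ communication times. A clinical trial run in
cohorts is the standard example. Since outcomes in such applications can be
heavy-tailed, Guo, Shu, Zhuo and Wang \cite{guo} assume only that a reward $X$
from arm $i$, with mean $\mu_i$, satisfies
\begin{equation}\label{eq:moment}
  \E|X-\mu_i|^{1+\eps}\le v
\end{equation}
for given $\eps\in(0,1]$ and $v>0$. Throughout, we write
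\[
  a=\frac{\eps}{1+\eps}\le\frac12,\qquad
  \sigma=v^{\frac1{1+\eps}},\qquad
  l=T^{\frac{1}{1+\eps-\eps a^{M-1}}}=T^{\frac{1-a}{1-a^M}},\qquad
  q=T^{\frac1M}.
\]
The gap of arm $i$ is $\Delta_i=\max_j\mu_j-\mu_i$. We denote the largest gap
by $\Dmax$ and the smallest positive gap by $\Dmin$.

Their main theorem \cite[Theorem 1]{guo} concerns an elimination algorithm,
BaSE-H, which gives policies $\pi^1$ and $\pi^2$ on two different grids. It
states that, if $\Dmax\le K^a$, the expected regrets satisfy
\begin{align}
  R_T(\pi^1)&\le\kappa\,\sigma\,(\log K)\,(K\log(TK))^a\,l,\label{eq:src1}\\
  R_T(\pi^2)&\le\kappa\,(v/\Dmin)^{1/\eps}\,(\log K)\,K\log(TK)\,q\label{eq:src2}
\end{align}
for a numerical constant $\kappa$. The proof gives each arm a critical sample
size, a random deadline and an event that the deadline is met. It then divides
the arms into three classes and bounds each class on each grid.

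We use none of these objects. Our contributions, compared with \cite{guo} in
Table~\ref{tab:summary}, are the following.
\begin{itemize}
\item \textbf{One inequality for both upper bounds.} After an initial period,
  the arm played at time $t$ has gap at most $Wl/t$ on the first grid and at
  most $W(q/t)^a$ on the second, where $W$ is of order $\sigma(K\log(TK))^a$.
  Each regret bound is then one summation.
\item \textbf{One coupling for all four finite-arm lower bounds.} We run the
  policy on rewards that are all zero, and then plant one arm that pays rarely.
  The two runs agree until a payment is seen, even if the grid is adaptive. No
  divergence or testing inequality is needed.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Factors multiplying the basic rates $K^al$ (instance-independent) and
$Kq\,\Dmin^{-1/\eps}$ (instance-dependent). Powers of $v$ and $\log(TK)$, and
constants depending only on $\eps$, are omitted.}
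\label{tab:summary}
\smallskip
\begin{tabular}{lcccc}
\toprule
 &\multicolumn{2}{c}{Instance-independent}&\multicolumn{2}{c}{Instance-dependent}\\
 &\cite{guo}&here&\cite{guo}&here\\
\midrule
Upper bound&$\log K$&$\log K$&$\log K$&$1$\\
Lower bound, static grid&$1$&$1$&$1$&$1$\\
Lower bound, adaptive grid&$M^{-1-2a}$&$M^{-1}$&$M^{-3}$&$M^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rem:qual}
Taken literally, \eqref{eq:src1} and \eqref{eq:src2} fail for some parameter
values. We therefore prove bounds that hold for all values, with no assumption
on the gaps and with the cost of the initial period displayed
(Theorem~\ref{thm:upper}). They imply \eqref{eq:src1} and \eqref{eq:src2} with
three qualifications: $v\ge1$, the first batch has at least $K$ pulls, and the
constant in \eqref{eq:src2} carries a factor $4^{1/\eps}$. That factor is also
present in the proof in \cite{guo} until its last line. The first two
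qualifications are unnecessary if $\Dmax\le\sigma$. In general none of the three
can be dropped (Section~\ref{sec:examples}).
\end{remark}

\subsection{Related works}

The two grids go back to Perchet et al.\ \cite{perchet}, who treated two
sub-Gaussian arms. Gao et al.\ \cite{gao} combined them with successive
elimination \cite{evendar} for $K$ arms, and the finite-arm proofs in \cite{guo}
follow theirs. Qiao and Wu \cite[Proposition 3]{qiao} extend that argument to
arbitrary imposed grids for bounded rewards, again with the factor $\log K$.
Esfandiari et al.\ \cite[Theorem 5.1]{esfandiari} have a short proof of an
instance-dependent bound without this factor. Their algorithm fixes the number
of pulls per arm, so its grid depends on the data, and their theorem does not
cover the fixed grids considered here.

Bounding the gap of each surviving arm by the latest confidence width is
standard; see \cite[Theorem 6.2]{esfandiari} or the Lipschitz analysis in
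\cite{guo}. We express this bound in terms of the current time and use it as
the only probabilistic input. The harmonic sum over the order of elimination,
which we keep for the first grid, is due to Gao et al.\ \cite{gao}.

The use of robust estimators such as the median of means \cite{ams}, and of
two-point hard distributions, follows Bubeck, Cesa-Bianchi and Lugosi
\cite{bubeck}. Our lower bound combines two known ideas. The comparison of an
adaptive grid with a reference grid is from \cite{gao}. The use of all-zero
samples from a scaled Bernoulli law is from the mean estimation lower bound of
Devroye et al.\ \cite[Theorem 3.1]{devroye}. We do not revisit the Lipschitz
results of \cite{guo}.

\subsection{Organization}

Sections~\ref{sec:pre} and~\ref{sec:alg} describe the model and the algorithm.
The upper bounds are stated in Section~\ref{sec:upper} and proved in
Section~\ref{sec:upper-proof}. The lower bounds are stated in
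Section~\ref{sec:lower} and proved in Section~\ref{sec:lower-proof}. The
appendix constructs a suitable mean estimator.

\section{Preliminaries}\label{sec:pre}

Each arm has its own i.i.d.\ sequence of rewards, drawn in advance, and its
$n$-th pull returns the $n$-th term. Given a grid
$0=t_0\le t_1\le\dots\le t_M=T$, batch $m$ consists of the integers in
$(t_{m-1},t_m]$. We allow real grid points, which is the same as rounding them
down. The arm $x_t$ played at time $t$ may depend only on the rewards of earlier
batches and on the policy's own randomness. The regret is
\[
  R_T(\pi)=\E\sum_{t=1}^T\Delta_{x_t}.
\]
We assume that some gap is positive, since otherwise the regret is zero.

\subsection{Robust mean estimators}

The algorithm is built on an estimator $\hat\mu_i(n)$, computed from the first
$n$ rewards of arm $i$. For some $c>0$ and some integer $n_0\ge1$, the estimator
is required to satisfy
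\begin{equation}\label{eq:est}
  \Prob\bigl(|\hat\mu_i(n)-\mu_i|>r(n)\bigr)\le\frac1{(TK)^2}
  \quad\text{for all }n\ge n_0,
  \qquad\text{where }r(n)=\sigma\Bigl(\frac{2c\log(TK)}{n}\Bigr)^a .
\end{equation}
The setting of \cite{guo} is $n_0=1$. We also allow $n_0>1$, because the median
of means needs logarithmically many samples to reach this confidence level. The
following standard fact (compare \cite[Lemma 2]{bubeck}) is proved in
Appendix~\ref{app:mom}.

\begin{lemma}\label{lem:mom}
Under \eqref{eq:moment}, the median of means satisfies \eqref{eq:est} with
$n_0=\lceil2\log_2(TK)\rceil\le5\log(TK)$ and $c=5\cdot48^{1/a}$. In particular
$c^a\le108$ for every $\eps$.
\end{lemma}

\section{The Algorithm}\label{sec:alg}

The two grids are
\begin{equation}\label{eq:grids}
  \mathcal T^1:\quad t_1=l,\quad t_{m+1}=l\,t_m^a;
  \qquad\qquad
  \mathcal T^2:\quad t_1=q,\quad t_{m+1}=q\,t_m .
\end{equation}
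Both have $t_M=T$. The policies $\pi^1$ and $\pi^2$ run Algorithm~\ref{alg:base}
on $\mathcal T^1$ and $\mathcal T^2$ respectively. For $n_0=1$ this is
\cite[Algorithm 1]{guo}, whose elimination threshold equals $2r(\tau)$.

\begin{algorithm}[ht]
\caption{BaSE-H \cite{guo}}\label{alg:base}
\begin{algorithmic}[1]
\State Make all arms active.
\For{$m=1,\dots,M-1$}
  \State During batch $m$, cycle through the active arms, always pulling one
  with the fewest pulls.
  \State Let $\tau$ be the smallest number of pulls of an active arm.
  \State If $\tau\ge n_0$, remove each active arm $i$ with
  $\max_{j\text{ active}}\hat\mu_j(\tau)-\hat\mu_i(\tau)\ge2r(\tau)$.
\EndFor
\State Play a single active arm throughout batch $M$.
\end{algorithmic}
\end{algorithm}

In \cite{guo} the last arm is the one with the largest estimate; our proof
allows any choice. Before the last batch, the pulls are balanced:
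\begin{equation}\label{eq:balance}
  \text{no arm, active or removed, is more than one pull ahead of an active arm.}
\end{equation}
Indeed, this is preserved both by pulling a least-played active arm and by
removing arms.

\section{Performance Guarantees}\label{sec:upper}

For the grid in use, let $t_*$ be the first grid point that is at least $Kn_0$,
and let $t_*=T$ if there is none. No arm can be removed before time
$\lfloor t_*\rfloor$.

\begin{theorem}\label{thm:upper}
Let $K\ge2$ and $T,M\ge1$, and let the estimator satisfy \eqref{eq:est}. Then
\begin{align}
  R_T(\pi^1)&\le16\,\sigma\,(1+\log K)\,(cK\log(TK))^a\,l+2t_*\Dmax,
  \label{eq:up1}\\
  R_T(\pi^2)&\le32\,c\,(4v/\Dmin)^{1/\eps}\,K\log(TK)\,q+2t_*\Dmax.
  \label{eq:up2}
\end{align}
\end{theorem}

An assumption on the gaps is needed only to absorb the last term.

\begin{corollary}\label{cor:upper}
Suppose in addition that $n_0\le5\log(TK)$ and that one of the following holds:
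\[
  \text{\upshape(i)}\ \ \Dmax\le\sigma K^a\ \text{ and }\ t_1\ge Kn_0;
  \qquad\qquad
  \text{\upshape(ii)}\ \ \Dmax\le\sigma .
\]
Then
\begin{align*}
  R_T(\pi^1)&\le(40c^a+7)\,\sigma\,(\log K)\,(K\log(TK))^a\,l,\\
  R_T(\pi^2)&\le(32c\,4^{1/\eps}+10)\,(v/\Dmin)^{1/\eps}\,K\log(TK)\,q .
\end{align*}
\end{corollary}

The condition on $n_0$ holds for $n_0=1$ and for the estimator of
Lemma~\ref{lem:mom}. If $n_0=1$, $v\ge1$ and $t_1\ge K$, the hypothesis
$\Dmax\le K^a$ of \cite{guo} implies (i). We thus obtain \eqref{eq:src1} and
\eqref{eq:src2} as described in Remark~\ref{rem:qual}, the latter without its
factor $\log K$.

The batch counts of \cite{guo} follow. Let $T\ge3$. Since $l\le T^{1-a+a^M}$,
we have $l\le eT^{1/(1+\eps)}$ once $M\ge\log\log T/\log\frac{1+\eps}{\eps}$.
Also, $q\le e$ once $M\ge\log T$.

\subsection{Three illustrative examples}\label{sec:examples}

These examples show why the qualifications in Remark~\ref{rem:qual} are needed.
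All rewards are constant, so \eqref{eq:moment} holds for every $v$ and the median
of means is exact. We take $n_0=1$. In each case $\Dmax\le K^a$.

\medskip\noindent\textbf{Case A: small $v$.}
Take two arms paying $1$ and $0$, with $T=4$ and $M=2$. Both policies pull the
worse arm in the first batch, so the regret is at least $1$. The right sides of
\eqref{eq:src1} and \eqref{eq:src2} tend to $0$ with $v$.

\medskip\noindent\textbf{Case B: a short first batch.}
Take $\eps=v=1$, $M=2$ and $T=K$. A uniformly chosen arm pays $\sqrt K$ and the
others pay $0$. Any policy finds this arm within $t$ pulls with probability at
most $t/K$. For some choice of the arm, the regret is therefore at least
$\sqrt K\sum_{t=1}^K(1-t/K)=\sqrt K(K-1)/2$. Up to logarithms, the right sides
of \eqref{eq:src1} and \eqref{eq:src2} are $K^{7/6}$ and $K$.

\medskip\noindent\textbf{Case C: small $\eps$.}
Take two arms paying $1$ and $0$, with $v=1$, $T=2^M$ and $\eps=1/M$. Let
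$M\ge2$ be large enough that $2c\log(2T)\ge1$. Every threshold is at least
$2T^{-a}=2^{1/(M+1)}>1$, so nothing is removed and
$R_T(\pi^2)\ge t_{M-1}/2=2^{M-2}$. The right side of \eqref{eq:src2} is at most
$2\kappa(M+1)$. Hence $\kappa$ must grow exponentially in $1/\eps$.

\section{Upper bound analysis}\label{sec:upper-proof}

\subsection{Preliminary analysis}

Put $W=4\sigma(4cK\log(TK))^a$. Let $E$ be the event that
$|\hat\mu_i(n)-\mu_i|\le r(n)$ for all arms $i$ and all $n_0\le n\le T$. By
\eqref{eq:est} and a union bound, $\Prob(E^c)\le1/(TK)$.

\begin{lemma}\label{lem:gap}
On $E$, if $t>t_*$ and $t_m<t\le t_{m+1}$, then $\Delta_{x_t}\le W/t_m^a$.
Consequently, for $t>t_*$,
\begin{equation}\label{eq:key}
  \Delta_{x_t}\le Wl/t\quad\text{on }\mathcal T^1,
  \qquad\qquad
  \Delta_{x_t}\le W(q/t)^a\quad\text{on }\mathcal T^2 .
\end{equation}
\end{lemma}

\begin{proof}
The arm with the largest estimate is never removed. On $E$, its mean is at least
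that of any arm whose estimate trails it by $2r(\tau)$ or more. So some optimal
arm is always active, and an arm that survives a test has gap at most
$2r(\tau)+2r(\tau)=4r(\tau)$.

Consider the value of $\tau$ after batch $m$. One arm has $\tau$ pulls and, by
\eqref{eq:balance}, none has more than $\tau+1$. Hence $t_m<K(\tau+1)$. Since
$t_m\ge t_*\ge Kn_0$, we get $\tau\ge n_0$, so a test takes place and
$\tau\ge t_m/(2K)$. The arm $x_t$ survives this test, so
$\Delta_{x_t}\le4r(\tau)\le W/t_m^a$. Finally, \eqref{eq:key} follows from
$t\le t_{m+1}$ and \eqref{eq:grids}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The event $E^c$ contributes at most $T\Dmax/(TK)\le t_*\Dmax$ to the regret, and
the rounds $t\le t_*$ contribute at most $t_*\Dmax$. It remains to bound
$S=\sum_{t>t_*}\Delta_{x_t}$ on $E$.

\emph{The grid $\mathcal T^1$.} Number the arms played after $t_*$ so that their
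last pulls occur at times $s_1>s_2>\cdots$. Let $N_j$ be the total number of
pulls of arm $j$. Then
\[
  j(N_j-1)\le s_j .
\]
This is clear for $j=1$. For $j\ge2$, round $s_j$ precedes the last batch and
arms $1,\dots,j$ are all active in it, so by \eqref{eq:balance} each has had at
least $N_j-1$ pulls. As $j\le K\le s_j$, it follows that $N_j\le2s_j/j$. Also
$\Delta_j\le Wl/s_j$ by \eqref{eq:key}. Therefore
\[
  S\le\sum_j\Delta_jN_j\le\sum_{j=1}^K\frac{2Wl}{j}\le2Wl\,(1+\log K).
\]
Since $4^a\le2$, this proves \eqref{eq:up1}.

\emph{The grid $\mathcal T^2$.} With $D=q(W/\Dmin)^{1/a}$, inequality
\eqref{eq:key} reads $\Delta_{x_t}\le\Dmin(D/t)^a$. A gap below $\Dmin$ is zero,
so the rounds $t>D$ add nothing to $S$. Therefore
\[
  S\le\Dmin\int_0^D(D/t)^a\,dt=\frac{\Dmin D}{1-a}\le2\Dmin D
  =32\,c\,(4v/\Dmin)^{1/\eps}K\log(TK)\,q,
\]
where we used $1/a=1+1/\eps$ and $\sigma^{1/a}=v^{1/\eps}$. This proves
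\eqref{eq:up2}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:upper}}

\begin{proof}
Let $u$ be the grid point before $t_*$, with $u=1$ if $t_*=t_1$. Always
$u\le Kn_0$, and $u=1$ under (i). Under either hypothesis, then,
$\Dmax u^a\le\sigma(Kn_0)^a\le\sigma(5K\log(TK))^a$. Hence
\begin{align*}
  \text{on }\mathcal T^1:\quad
  &t_*\Dmax=l\,u^a\Dmax\le\sqrt5\,\sigma\,(K\log(TK))^a\,l,\\
  \text{on }\mathcal T^2:\quad
  &t_*\Dmax\le q\,u\,\Dmax^{1/a}\,\Dmin^{-1/\eps}
   \le5\,(v/\Dmin)^{1/\eps}K\log(TK)\,q .
\end{align*}
Substitute these in Theorem~\ref{thm:upper} and use $\log K\ge\log2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A grid is \emph{static} if it is deterministic and fixed in advance. It is
\emph{adaptive} if $t_j$ may depend on the first $j-1$ batches and on the
policy's own randomness. Call an instance a \emph{$\Delta$-instance} if it
satisfies \eqref{eq:moment}, one arm is optimal, and all other arms have gap
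$\Delta$.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and let $\pi$ be a policy with $M$ batches, possibly on an adaptive
grid. Put $\lambda=1$ if the grid is static or the policy is deterministic, and
$\lambda=1/M$ otherwise. Then each of the inequalities
\[
  R_T(\pi)\ge\frac{\lambda}{16}\,\sigma K^a\,l,
  \qquad\qquad
  R_T(\pi)\ge\frac{\lambda}{32}\Bigl(\frac{v}{2\Delta}\Bigr)^{1/\eps}Kq
\]
holds on some $\Delta$-instance with $0<\Delta\le\sigma K^a/2$.
\end{theorem}

The lower bounds in \cite[Theorems 3 and 4]{guo} leave $v$ unspecified. Taking
$v=2$ gives $\Delta\le K^a$, and our inequalities yield
$R_T(\pi)\ge\lambda K^al/16$ and $\Delta^{1/\eps}R_T(\pi)\ge\lambda Kq/32$. This
recovers both of those theorems, with $M^{-1}$ in place of $M^{-1-2a}$ and
$M^{-3}$ for adaptive grids.

\section{Lower bound analysis}\label{sec:lower-proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
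Let $T_1,\dots,T_M$ be either grid in \eqref{eq:grids}, and put $T_0=1$. Regard
$\pi$ as a deterministic function of its observations and an independent random
seed.

\emph{The zero run.} Run $\pi$ with all rewards equal to zero. This produces a
grid $0=z_0\le\dots\le z_M=T$ and arms $y_1,\dots,y_T$ that depend only on the
seed. Let $J\ge1$ be the first index with $z_J\ge T_J$. It exists because
$z_M=T_M$, and it satisfies $z_{J-1}<T_{J-1}$. Fix $j$ with
$\Prob(J=j)\ge\lambda$. This is possible because $J$ takes at most $M$ values,
and only one if the grid is static or the policy is deterministic.

\emph{The planted arm.} Put
\[
  \rho=\frac{K}{4T_{j-1}},\qquad p=\min\{1,\rho\},\qquad
  \Delta=\frac{\sigma\rho^a}{2}\le\frac{\sigma K^a}{2}.
\]
Choose an arm $k$ uniformly at random and Bernoulli$(p)$ variables
$\xi_1,\dots,\xi_T$, all independent of each other and of the seed. At time $t$,
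arm $k$ pays $\xi_t\Delta/p$ and the other arms pay $0$. For each $k$ this is a
$\Delta$-instance. Indeed, if $p=1$ the rewards are constant. Otherwise
$p=\rho$, and the centered moment of arm $k$ is
\[
  (\Delta/p)^{1+\eps}\bigl[p(1-p)^{1+\eps}+(1-p)p^{1+\eps}\bigr]
  \le2\Delta^{1+\eps}p^{-\eps}=2^{-\eps}v\le v .
\]

\emph{The coupling.} Condition on a seed with $J=j$. The probability that some
$s\le z_{j-1}$ has $y_s=k$ and $\xi_s=1$ is at most $T_{j-1}p/K\le1/4$. If there
is no such $s$, induction on the batches shows that the policy sees only zeros
in its first $j-1$ batches, and so plays $x_t=y_t$ for all $t\le z_j$. Also,
$y_t=k$ has probability $1/K\le1/2$. Thus each of the first $z_j\ge T_j$ pulls
misses arm $k$ with probability at least $1/4$. Averaging over the seed, we find
a value of $k$ for which
\[
  R_T(\pi)\ge\lambda\,\Delta\,T_j/4 .
\]
For $\mathcal T^1$ we have $T_j=lT_{j-1}^a$, so
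$\Delta T_j=\frac\sigma2(K/4)^al\ge\sigma K^al/4$. For $\mathcal T^2$ we have
$T_j=qK/(4\rho)$ and $\rho=(2\Delta)^{1+1/\eps}v^{-1/\eps}$, so
$\Delta T_j=\frac18\bigl(\frac{v}{2\Delta}\bigr)^{1/\eps}Kq$.
\end{proof}

\section{Conclusion}

The regret bounds for BaSE-H follow from the bound \eqref{eq:key} on the gap at
time $t$ and the balance of the pulls. The lower bounds follow from a comparison
with the run on zero rewards. That comparison uses distributions with an atom,
so it does not settle whether the factor $M^{-2}$ in the Gaussian lower bound of
\cite{gao} can be removed. We also do not know whether the factor $M^{-1}$ for
randomized policies in Theorem~\ref{thm:lower} can be removed.

\appendix

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

\begin{proof}
Let $Y=X-\mu_i$, and let $\bar Y$ be the average of $N$ independent copies of
$Y$. Put $b=\sigma N^{1-a}$, $Y'=Y\mathbf 1\{|Y|\le b\}$ and $Y''=Y-Y'$. By
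\eqref{eq:moment}, $\E(Y')^2\le vb^{1-\eps}$ and $\E|Y''|\le vb^{-\eps}$. Write
$Y=(Y'-\E Y')+(Y''-\E Y'')$. Bounding the average of the first terms by its
standard deviation, and that of the second by the triangle inequality, gives
\[
  \E|\bar Y|\le\sqrt{vb^{1-\eps}/N}+2vb^{-\eps}=3\sigma N^{-a}.
\]
By Markov's inequality, $\Prob(|\bar Y|>48\sigma N^{-a})\le1/16$.

For $n\ge n_0$, form $n_0$ disjoint blocks of $N=\lfloor n/n_0\rfloor$ rewards,
and let $\hat\mu_i(n)$ be a median of the block averages. If
$|\hat\mu_i(n)-\mu_i|>48\sigma N^{-a}$, then at least half of the block averages
are that far from $\mu_i$. By independence and a union bound over sets of
blocks, this has probability at most
$2^{n_0}16^{-n_0/2}=2^{-n_0}\le(TK)^{-2}$. Finally,
$n_0\le3\log_2(TK)\le5\log(TK)$ and $N\ge n/(2n_0)$, so
$48\sigma N^{-a}\le48\sigma(10\log(TK)/n)^a=r(n)$.
\end{proof}

\end{document}
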